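# Conformal metrics that normalize the kernel density estimator on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62G07, 53C21; secondary 53C18, 58C15

**Keywords:** Exponential map; Kernel density estimator; Volumes of geodesic balls; Macroscopic scalar curvature; Yamabe problem

## Abstract

The kernel density estimator built from the exponential map has mass one for every sample only if its normalizing integral is independent of the base point. This fails for a general metric. We ask whether a conformal change can make it true. We work on a closed manifold of dimension $m\ge3$, with a bounded nonincreasing radial kernel of compact support and any sufficiently small bandwidth. The answer is yes if the Yamabe constant is nonpositive, or if the Weyl tensor and its covariant derivative have no common zero. By way of the positive mass theorem, it is yes for every conformal class when $m\le24$. For the uniform kernel, this gives a conformal metric in which all geodesic balls of a given small radius have exactly the same volume. We also show that every nonconstant scalar curvature function is, at each sufficiently small radius, exactly the normalized volume deficit of the balls of some metric.

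## 1. Introduction

Let $X_1,\dots,X_n$ be an independent sample on a closed connected Riemannian manifold $(M,g)$ of dimension $m\ge3$. For a radial kernel with profile $T$, Kim and Park [13] proposed the density estimator

$$\hat f_n(p)=\frac1{nh^mC_h}\sum_{i=1}^nT\Big(\frac{|\exp_p^{-1}X_i|}{h}\Big),\tag{1}$$

where $C_h$ is a number. It has mass one for every sample exactly when the function

$$C_h(g)(x)=\frac1{h^m}\int_MT\Big(\frac{d_g(x,p)}h\Big)\,dV_g(p)\tag{2}$$

is identically equal to that number. Lemma 2 of [13] asserts that (2) never depends on $x$. This is not correct: $C_h(g)=1-\kappa h^2S(g)+O(h^4)$, where $S(g)$ is the scalar curvature and $\kappa>0$ is a moment of the kernel.

The mass can be restored by a position-dependent weight, as in Pelletier [17], but then the kernel is no longer a function of distance alone. We keep the estimator and ask a question about the geometry instead. *For a given bandwidth, does the conformal class of $g$ contain a metric for which (2) is constant?*

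Three lines of earlier work are close to this question.

- Gray and Vanhecke [7] expanded the volume of a small ball in powers of its radius. Kowalski and Vanhecke [14] studied *ball-homogeneous* spaces, where this volume is independent of the center for all small radii. That condition imposes infinitely many curvature equations.
- The limit $h\to0$ of our question is the Yamabe problem [15], and the corresponding prescription problem was solved by Kazdan and Warner [10,11]. A metric of constant scalar curvature makes (2) constant up to an error $O(h^4)$, which in general does not vanish.
- The volume of balls of one fixed radius defines the *macroscopic scalar curvature* of Gromov and Guth [8]. The results known to us concern inequalities and their equality cases, such as the sharp bounds on surfaces of Chodosh and Vikman [4]. Wang and Wang [20] express the first variation of ball volume at the Euclidean metric through scalar curvature. We know of no general existence theorem for constant or prescribed ball volumes at a positive radius.

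**Definition 1.** A metric $g$ is *$h$-normalized* if $C_h(g)$ is constant on $M$. The *scalar curvature of $g$ at bandwidth $h$* is

$$S_h(g)=\frac{1-C_h(g)}{\kappa h^2},\qquad \kappa=\frac1{6m}\int_{\mathbb R^m}|z|^2T(|z|)\,dz.\tag{3}$$

For bounded nonincreasing kernels of compact support and all small $h$, we find $h$-normalized metrics in every conformal class of dimension at most 24, and in an open dense set of conformal classes in higher dimensions. We also prove a prescription theorem for $S_h$.

The passage from $h=0$ to $h>0$ is a singular perturbation. The conformal linearization of $S$ has order $2$, whereas that of $S_h$ is a nonlocal operator of order $-1$. The main observation is that its leading multiplier has no zero at any positive frequency, even when the Fourier transform of the kernel has infinitely many.

Section 2 computes this multiplier and states a local existence and uniqueness theorem. Section 3 contains the global results and their consequence for the estimator. Appendix A collects estimates for spherical means, and Appendix B proves the theorems.

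## 2. Asymptotic behavior of the normalizing integral

All metrics are smooth. Throughout, $T:[0,\infty)\to[0,\infty)$ is bounded and nonincreasing, vanishes on $[1,\infty)$, and satisfies $\int_{\mathbb R^m}T(|z|)dz=1$. The uniform and Epanechnikov kernels are examples. After a change at countably many points,

$$T(s)=\nu((s,1])\tag{4}$$

for a finite positive measure $\nu$ on $(0,1]$.

We write $\Delta=\operatorname{div}\nabla$. Let $\mathcal E_x$ be the unit sphere of $T_xM$, $\omega$ its area, and $d\xi$ its uniform probability measure. The Jacobian of $\exp_x$ at $z$ is $\theta(x,z)=1+O(|z|^2)$. Sobolev norms are defined by $\|v\|_k=\|(1-\bar\Delta)^{k/2}v\|_{L_2}$, using a fixed background metric $\bar g$.

For $h$ below the injectivity radius, $C_h(g)(x)=\int T(|z|)\theta(x,hz)dz$. Taylor's formula gives

$$S_h(g)(x)=-\frac1\kappa\int_{T_xM}T(|z|)\int_0^1(1-t)\,\partial_z^2\theta(x,thz)(z,z)\,dt\,dz.\tag{5}$$

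The first lemma restates the expansion of [7].

**Lemma 1.** *Let $Q=-3|R|^2+8|\mathrm{Ric}|^2+5S^2-18\Delta S$. There is $\kappa'>0$, depending only on $T$ and $m$, such that in every $C^k$ norm*

$$S_h(g)=S(g)-\kappa'h^2Q+O(h^4).$$

*If one metric is $h$-normalized along a sequence $h\to0$, then both $S$ and $8|\mathrm{Ric}|^2-3|R|^2$ are constant.*

**Proof.** By [7], the mean of $\theta(x,t\xi)$ over $\mathcal E_x$ is

$$1-\frac{S}{6m}t^2+\frac{Q}{360m(m+2)}t^4+O(t^6).$$

Integrate against the kernel. For the last assertion, compare the expansions at two points. □

The metric we seek must therefore be allowed to depend on $h$. Put

$$L_hv=L_{h,g}v=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}S_h(e^{2\varepsilon v}g),\qquad L_{0,g}v=-2(m-1)\Delta v-2S(g)v.$$

The operator $L_{0,g}$ is the conformal linearization of $S$. With $\gamma_\xi(t)=\exp_xt\xi$, define

$$\mathcal M_r[a]v(x)=\int_{\mathcal E_x}a(x,\xi)\,v(\gamma_\xi(r))\,d\xi,\qquad \mathcal I_r[w]=\int_0^1\mathcal M_{rs}[w(\cdot,\cdot,s)]\,ds.$$

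**Lemma 2.** *For $h$ below the injectivity radius,*

$$L_h=\frac\omega\kappa\int\rho^{m+2}K_{h\rho}\,d\nu(\rho),\qquad K_r=r^{-2}\mathcal I_r\big[\theta(x,r\xi)-ms^{m-1}\theta(x,rs\xi)\big].\tag{6}$$

**Proof.** The volume element varies at the rate $mv$. By the first variation of length, the boundary of $B(x,r)$ moves with outward velocity $-\int_0^rv(\gamma_\xi(t))dt$ at the point $\gamma_\xi(r)$. In polar coordinates, the volume of $B(x,r)$ therefore varies at the rate $-\omega r^{m+2}K_rv(x)$. It remains to use $C_h(g)(x)=h^{-m}\int\operatorname{Vol}B(x,h\rho)\,d\nu(\rho)$, which follows from (4). □

On a flat manifold, $K_r=r^{-2}\psi(r\sqrt{-\Delta})$, where

$$\sigma(\tau)=\int_{\mathbb S^{m-1}}\cos(\tau\xi_1)\,d\xi,\qquad\psi(\tau)=\int_0^1(1-ms^{m-1})\sigma(s\tau)\,ds.$$

We write $\asymp$ for two-sided bounds with positive constants.

**Lemma 3.** *For $\tau\ge0$ we have $\psi(\tau)\asymp\tau^2(1+\tau)^{-3}$. Consequently, uniformly in $h>0$ and $\lambda\ge0$,*

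$$a_h(\lambda):=\frac{\omega}{\kappa h^2}\int\rho^m\psi(h\rho\lambda)\,d\nu(\rho)\asymp\frac{\lambda^2}{(1+h\lambda)^3}.\tag{7}$$

**Proof.** Let $b(\tau)=m\int_0^1s^{m-1}\sigma(s\tau)ds$ be the characteristic function of the uniform law on the unit ball. Since $\sigma=b+\tau b'/m$,

$$\psi(\tau)=\frac{m-1}m\Big(\int_0^1b(s\tau)\,ds-b(\tau)\Big).$$

One coordinate of that law has density proportional to $(1-y^2)^{(m-1)/2}$. Integration by parts gives, with $c>0$,

$$b(\tau)=c\int_0^1\frac{\sin\tau y}{\tau y}\,y^2(1-y^2)^{(m-3)/2}dy.$$

Hence, with $\operatorname{Si}t=\int_0^ts^{-1}\sin s\,ds$ and $c'>0$,

$$\psi(\tau)=c'\int_0^1\psi_0(\tau y)\,y^2(1-y^2)^{(m-3)/2}dy,\qquad\psi_0(t)=\frac{\operatorname{Si}t-\sin t}{t}.$$

On $(0,\pi]$ the function $\sin t/t$ decreases, so $\psi_0>0$ there. Also $\psi_0(t)\sim t^2/9$ at $0$. For $t\ge\pi$ we have $1.4<\operatorname{Si}2\pi\le\operatorname{Si}t\le\operatorname{Si}\pi$. Thus $\psi_0(t)\asymp G(t):=t^2(1+t)^{-3}$. Both assertions now follow from $y^2G(t)\le G(yt)\le y^{-1}G(t)$ for $0<y\le1$. □

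**Remark 1.** If only the measure were varied, the multiplier for the uniform kernel would be a multiple of $b$, which has infinitely many zeros. A conformal change also moves the boundary of the ball, and this contribution removes all of them. □

The operator $P$ in the next theorem allows us to treat metrics for which $L_{0,g}$ has a kernel.

**Theorem 1.** *Let $\mathcal G$ be a set of metrics that is compact in the $C^\infty$ topology. Let $P$ be an integral operator of finite rank with smooth kernel, possibly zero. Suppose that $L_{0,g}+P$ is injective on $C^\infty(M)$ for every $g\in\mathcal G$. Then there are $h_0,\delta>0$ and an integer $k_0$ such that, for $0<h\le h_0$ and $g\in\mathcal G$, the equation*

$$S_h(e^{2u}g)+Pu=S(g)\tag{8}$$

*has exactly one smooth solution $u=u_h(g)$ with $\|u\|_{k_0}\le\delta$. The map $u_h:\mathcal G\to C^\infty(M)$ is continuous, and $\|u_h(g)\|_k\le C_kh^2$ for every $k$.*

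**Remark 2.** If $S(g)$ is a negative constant, we may take $\mathcal G=\{g\}$ and $P=0$. Then $e^{2u_h}g$ is $h$-normalized, and Lemma 1 gives $u_h=\kappa'h^2L_{0,g}^{-1}Q+O(h^4)$. The curvature polynomial $Q$, which appears in the variance formula of [13], thus determines the first correction to the Yamabe metric. □

## 3. Exact normalization and the rate of $L_2(M)$-convergence

We now answer the question of the Introduction. Let $W$ denote the Weyl tensor.

**Theorem 2.** *Let $(M,g)$ be closed and connected, with $m\ge3$, and let $T$ be as in Section 2. Assume one of the following:*

*(a) $m\le24$;*

*(b) the Yamabe constant of $[g]$ is nonpositive;*

*(c) $|W|+|\nabla W|>0$ everywhere;*

*(d) $[g]$ contains a metric of constant scalar curvature $S$ for which $S/(m-1)$ is not an eigenvalue of $-\Delta$.*

*Then for every sufficiently small $h>0$ there is an $h$-normalized metric $g_h\in[g]$. In every $C^k$ norm, $g_h$ lies within $O(h^2)$ of a fixed compact set of constant scalar curvature metrics in $[g]$.*

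For the uniform kernel, all balls of radius $h$ in $(M,g_h)$ have the same volume. The last assertion keeps the injectivity radius bounded below as $h\to0$. It therefore excludes the trivial solution in which $M$ is shrunk until each ball covers it.

**Remark 3.** For $m\ge4$, condition (c) holds on an open dense set of metrics. This follows from jet transversality, since the bundle of Weyl tensors has rank greater than $m$. Case (a) uses the compactness theorem of [12], and hence the positive mass theorem. The latter is classical for $m\le7$ and for spin manifolds; in the remaining cases we rely on the preprint [3]. Cases (b)–(d) do not need [3]. □

**Remark 4.** We do not settle positive classes of dimension $m\ge25$ that satisfy neither (c) nor (d). Compactness for the Yamabe equation can fail there [2]. Large bandwidths and kernels of unbounded support are not treated. □

If the conformal class may vary, the normalizing integral can be prescribed.

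**Theorem 3.** *Let $M$ and $T$ be as in Theorem 2, and let $\varphi=S(g)$ for a metric $g$. Suppose that $\varphi$ is not a nonnegative constant, or else that $\varphi=0$ and $g$ is not Ricci-flat. Then for every sufficiently small $h>0$ there is a metric $g_h$, with $g_h=g+O(h^2)$ in every $C^k$ norm, such that*

$$C_h(g_h)(x)=1-\kappa h^2\varphi(x)\qquad\text{for all }x\in M.$$

**Remark 5.** By [10,11], every smooth function that is negative somewhere is a scalar curvature. If $M$ carries a metric of positive scalar curvature, then every smooth function is one. Theorem 3 thus applies to all functions of the first kind and to all nonconstant functions in the second case.

It also applies to $\varphi=0$ on $\mathbb S^3$, which has no Ricci-flat metric. After rescaling, we obtain metrics on $\mathbb S^3$ of arbitrarily large injectivity radius in which every unit ball has volume exactly $4\pi/3$. By contrast, a three-manifold whose balls have Euclidean volume for all small radii is flat [7]. □

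Finally, exact normalization preserves the usual rate of convergence.

**Corollary 1.** *Let $g_h=e^{2\phi_h}g$ be given by Theorem 2, and let the sample have a density $f\in C^2(M)$ with respect to $dV_g$. Let $\hat f_n$ be the estimator (1) of $(M,g_h)$, with $C_h=C_h(g_h)$. Then $\tilde f_n=e^{m\phi_h}\hat f_n$ is a probability density with respect to $dV_g$ for every sample, and*

$$E\|\tilde f_n-f\|_{L_2}^2\le C\Big(h^4+\frac1{nh^m}\Big).$$

*The choice $h=n^{-1/(m+4)}$ gives the rate $n^{-4/(m+4)}$.*

## Appendix A. Riemannian geometry of spherical means

Let $\mathcal G$ be as in Theorem 1, and let $|\cdot|_k$ denote the $C^k$ norm. Put $\ell=\ell_0+2m+2$, where the integer $\ell_0$ is fixed below. Let $\mathcal U$ be the set of smooth metrics within a small $C^\ell$ distance of $\mathcal G$. Their injectivity radii exceed $10r_0$ for some small $r_0>0$, and all radii below are at most $r_0$.

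Constants are independent of $g\in\mathcal U$ and of the radii. Sobolev norms of orders $-1,0,1$ may equivalently be computed with $g$. We set

$$D=\sqrt{-\Delta_g},\qquad\|v\|_{(r)}=\|v\|_0+r\|\nabla v\|_0.$$

We need to track high derivatives of the metric. Put

$$N_k=1+|g|_{\ell_0+k},\qquad N_k'=1+|g|_{\ell+k}.$$

Since $N_0$ and $N_0'$ are bounded on $\mathcal U$, interpolation gives $N_j\le CN_k^{j/k}$ for $j\le k$, and $N_iN_j\le CN_{i+j}$. The same inequalities hold for $N'$.

Identify the unit sphere bundles of $\bar g$ and $g$ by the positive symmetric isometry between the two metrics. We say that a function $a$, depending on $g$ and possibly on a radius, has *weight $j$* if $|a|_k\le C_kN_{j+k}$ for all $k$. Weights add under products, and a derivative raises the weight by one.

Geodesics, parallel translations and Jacobi fields solve ordinary differential equations whose coefficients are smooth functions of the 2-jet of $g$. Differentiating these equations and using Gronwall's inequality and interpolation shows that they have weight $0$ if $\ell_0$ is large. The same holds for any fixed finite list of quantities obtained from them by differentiation, composition, smooth algebraic operations and Taylor remainders. These are the standard tame estimates; see [9, Part II]. We fix $\ell_0$ so that this covers the finitely many quantities declared below to have weight $0$. By (5), $S_h(g)$ is one of them.

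Choose vector fields $Y_1,\dots,Y_J$ of weight $0$ with $\sum Y_i\otimes Y_i=g^{-1}$, by transporting such a family for $\bar g$. Then $\Delta=\sum_{i\ge1}Y_i^2+Y_0$, where $Y_0$ has weight $0$.

The Cauchy–Schwarz inequality and the invariance of Liouville measure give

$$\|\mathcal M_t[a]v\|_0\le C|a|_0\|v\|_0.\tag{9}$$

The same invariance shows that the adjoint of $\mathcal M_t[a]$ in $L_2(dV_g)$ is $\mathcal M_t[a^*]$, where

$$a^*(x,\xi)=a(\gamma_\xi(t),-\dot\gamma_\xi(t)).\tag{10}$$

The function $\Theta(x,y)=\theta(x,\exp_x^{-1}y)$ is symmetric [1, Chapter 6]. Put $U_t=\mathcal M_t[\theta(x,t\xi)^{1/2}]$. Since $\theta-1$ vanishes to second order, (6) gives

$$K_r=r^{-2}\int_0^1(1-ms^{m-1})U_{rs}\,ds+\mathcal I_r[w_r],\tag{11}$$

with $w_r$ of weight $0$.

Spherical means are known to be smoothing; see Sunada [19]. We derive the uniform estimates we need from two classical devices: Hadamard's factor $\Theta^{-1/2}$ and the Euler–Poisson–Darboux equation.

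**Lemma 4.** *The operator $U_t$ is symmetric, and*

$$\|(U_t-\sigma(tD))v\|_{(t)}\le Ct^2\|v\|_0.\tag{12}$$

*There are functions $q_i(x,\xi,t)$ of weight $0$ such that*

$$[\Delta,U_t]=t^2\Big(\mathcal M_t[q_0]+\sum_{i\ge1}\mathcal M_t[q_i]Y_i\Big).\tag{13}$$

**Proof.** For $\chi\in C_c^\infty(0,r_0)$,

$$\omega\int\chi(t)\,U_tv(x)\,t^{m-1}dt=\int_M\chi(d_g(x,y))\,\Theta(x,y)^{-1/2}v(y)\,dV_g(y).$$

This proves symmetry. In polar coordinates about $y$, with $t=d_g(x,y)$, the terms containing $\chi'\partial_t\Theta$ cancel, and

$$\Delta_x(\chi\Theta^{-1/2})=\Big(\chi''+\frac{m-1}t\chi'\Big)\Theta^{-1/2}+\chi\,\Delta_x\Theta^{-1/2}.$$

The same identity holds with $\Delta_y$. Integrating by parts, we obtain

$$\Big(\partial_t^2+\frac{m-1}t\partial_t\Big)U_t=\Delta U_t-\mathcal M_t[\Theta\Delta_x\Theta^{-1/2}]=U_t\Delta-\mathcal M_t[\Theta\Delta_y\Theta^{-1/2}].\tag{14}$$

For smooth $v$, put $e(t)=(U_t-\sigma(tD))v$. This function is smooth and even in $t$, and $e(0)=0$. Since $\sigma''+(m-1)\tau^{-1}\sigma'+\sigma=0$, equations (9) and (14) give

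$$\Big\|e''+\frac{m-1}te'-\Delta e\Big\|_0\le C\|v\|_0.$$

Take the inner product with $e'$ in $L_2(dV_g)$. The term containing $1/t$ has a favorable sign, so

$$\frac d{dt}\big(\|e'\|^2+\|\nabla e\|^2\big)\le C\|v\|\,\|e'\|.$$

Hence $\|e'\|+\|\nabla e\|\le Ct\|v\|$ and $\|e\|\le Ct^2\|v\|$. This is (12).

By (14), $[\Delta,U_t]=\mathcal M_t[q]$ with $q=\Theta(\Delta_x-\Delta_y)\Theta^{-1/2}$. The function $q$ is antisymmetric, so it vanishes on the diagonal. Thus

$$q(x,\gamma_\xi(t))=t\langle Z(x),\xi\rangle+t^2q_0(x,\xi,t)$$

for a vector field $Z$. On $\mathcal E_x$, the field $Z^\perp=Z-\langle Z,\xi\rangle\xi$ has divergence $-(m-1)\langle Z,\xi\rangle$. Therefore

$$\int\langle Z,\xi\rangle\,v(\gamma_\xi(t))\,d\xi=\frac t{m-1}\int dv\big((d\exp_x)_{t\xi}Z^\perp\big)\,d\xi.$$

Writing $dv(\zeta)=\sum_{i\ge1}\langle\zeta,Y_i\rangle Y_iv$ gives (13). □

**Lemma 5.** *We have*

$$\|\mathcal M_r[a]v\|_{(r)}\le C|a|_{2m+2}\|v\|_0,\qquad\|\mathcal I_r[w]v\|_{(r)}\le C|w|_{2m+2}\|v\|_0.$$

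**Proof.** Since $m\ge3$, we have $|\sigma(\tau)|\le C(1+\tau)^{-1}$. So (12) gives $\|U_rv\|_{(r)}\le C\|v\|_0$.

Cover $M$ by balls $B(x_i,r)$ such that the balls $B(x_i,3r)$ have bounded overlap. Consider the function

$$a\big(x,\exp_x^{-1}y/d_g(x,y)\big)\,\Theta(x,y)^{-1/2}.$$

Cut it off to the region $x\in B(x_i,2r)$, $r/2<d_g(x,y)<2r$, leaving it unchanged where $x\in B(x_i,r)$ and $d_g(x,y)=r$. In normal coordinates at $x_i$ dilated by $1/r$, it is supported in a fixed cube of $\mathbb R^{2m}$ and has $C^{2m+2}$ norm at most $C|a|_{2m+2}$. Its Fourier series $\sum c_{\mu\mu'}e_\mu(x)e_{\mu'}(y)$ therefore satisfies

$$\sum(1+|\mu|)|c_{\mu\mu'}|\le C|a|_{2m+2}.$$

Let $\chi_i$ be a cutoff equal to one on $B(x_i,2r)$ and supported in $B(x_i,3r)$. On $B(x_i,r)$,

$$\mathcal M_r[a]v=\sum c_{\mu\mu'}\,e_\mu\,U_r(e_{\mu'}\chi_iv).$$

Apply the bound for $U_r$, then square and sum over $i$. This proves the first estimate.

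The first estimate also handles the part of $w$ supported in $s\ge1/4$. We may thus assume that $w$ is supported in $s\le1/2$ and, by a fixed partition of unity, that $x$ lies in one chart. Substituting $\exp_x(rs\xi)=x+ry$ gives

$$\mathcal I_r[w]v(x)=\int k(x,y)\,v(x+ry)\,dy.$$

Here $k$ is supported in a fixed bounded set, and

$$|\partial_x^\alpha\partial_y^\beta k|\le C|w|_{m+4}\,|y|^{1-m-|\beta|}\qquad(|\alpha|\le m+2,\ |\beta|\le2).$$

Its Fourier transform in both variables satisfies

$$|\hat k(\eta,\zeta)|\le C|w|_{m+4}(1+|\eta|)^{-m-2}(1+|\zeta|)^{-1}.$$

To see the decay for $|\zeta|\ge1$, split the integral smoothly at $|y|=1/|\zeta|$ and integrate by parts twice in the outer part.

Up to a constant, the operator is $\int e^{ix\cdot\eta}\,\hat k(\eta,ir\partial_x)\,d\eta$. Plancherel's theorem and Minkowski's inequality give the second estimate, since $m+4\le2m+2$. □

**Lemma 6.** *For even $k\ge2$, put $\Sigma_k(v)=\sum_{j=1}^kN_j'\|v\|_{k-j}$. Then*

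$$\|(L_h-a_h(D))v\|_{(h)}\le C\|v\|_0,\qquad\|[\Delta^{k/2},L_h]v\|_{(h)}\le C_k\Sigma_k(v).\tag{15}$$

**Proof.** By (11), (12) and Lemma 5,

$$\|(K_r-r^{-2}\psi(rD))v\|_{(r)}\le C\|v\|_0.$$

Insert this in (6) and use $\|\cdot\|_{(h)}\le\rho^{-1}\|\cdot\|_{(h\rho)}$. The first estimate follows.

Let $Y$ be one of the $Y_i$, and let $\tilde Y$ be its horizontal lift to the sphere bundle. When $(x,\xi)$ moves along $\tilde Y$, the measure $d\xi$ is preserved. The velocity of $\gamma_\xi(t)$ is then a Jacobi field equal to $Y(x)$ at $t=0$. We can write it as

$$Y(\gamma_\xi(t))+t\,(d\exp_x)_{t\xi}(\beta\xi+\eta),\qquad\eta\perp\xi,$$

with $\beta$ and $\eta$ of weight $0$. Integration by parts on $\mathcal E_x$ gives

$$[Y,\mathcal M_t[a]]v=\mathcal M_t[\tilde Ya-\operatorname{div}_\xi(a\eta)]v+\int a\beta\,t\,\partial_t\big(v(\gamma_\xi(t))\big)\,d\xi.\tag{16}$$

The last term equals $t\sum_{i\ge1}\mathcal M_t[a\beta\langle\dot\gamma_\xi,Y_i\rangle]Y_iv$. For $\mathcal I_r$ we instead put $t=rs$ and integrate by parts in $s$, obtaining

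$$[Y,\mathcal I_r[w]]=\mathcal I_r[\tilde Yw-\operatorname{div}_\xi(w\eta)-\partial_s(sw\beta)]+\mathcal M_r[(w\beta)|_{s=1}].\tag{17}$$

Let $\mathcal O_j$ consist of the finite sums of operators $\mathcal I_r[w]Y^\alpha$ and $\mathcal M_r[a]Y^\alpha$, where $Y^\alpha$ is a word of length $|\alpha|\le j$ in the $Y_i$ and the amplitude has weight $j-|\alpha|$. By (16) and (17), composition with $Y$ on either side maps $\mathcal O_j$ into $\mathcal O_{j+1}$.

We include the amplitudes of $[Y_i,\mathcal I_r[w_r]]$ in our finite list of quantities of weight $0$. Then $[\Delta,\mathcal I_r[w_r]]\in\mathcal O_1$. The factor $t^2$ in (13) cancels the factor $r^{-2}$ in (11), so $[\Delta,K_r]\in\mathcal O_1$ as well. Therefore

$$[\Delta^{k/2},K_r]=\sum_{i=0}^{k/2-1}\Delta^i[\Delta,K_r]\Delta^{k/2-1-i}\in\mathcal O_{k-1}.$$

We have $\|Y^\alpha v\|_0\le C\sum_{i\le|\alpha|}N_{|\alpha|-i}\|v\|_i$. Lemma 5 and the product rule for the $N'_j$ now give $\|[\Delta^{k/2},K_r]v\|_{(r)}\le C_k\Sigma_k(v)$. Integrate in $\rho$ as before. □

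## Appendix B. Proofs of the theorems

We first invert the linearized operator, with bounds independent of the bandwidth.

**Lemma 7.** *Assume the hypotheses of Theorem 1, and let $\mathcal U$ and $h_0$ be small enough. For $g\in\mathcal U$ and $0<h\le h_0$, the operator $L_h+P$ is a bijection of $C^\infty(M)$. If $(L_h+P)v=f$, then for all $k\ge0$,*

$$\|v\|_0\le C\|f\|_1,\qquad\|v\|_k\le C_k\big(\|f\|_{k+2}+N_{k+2}'\|f\|_1\big).\tag{18}$$

**Proof.** *Step 1: high frequencies.* For $0\le t\le1$ put $A_t=(1-t)a_h(D)+tL_h$. Let $\Lambda\ge1$ and $h\le1/\Lambda$. By (7), $(1+h\lambda)a_h(\lambda)\ge c\Lambda^2$ for $\lambda\ge\Lambda$. The spectral theorem gives

$$\|v\|_0\le C\Lambda^{-2}\|a_h(D)v\|_{(h)}+C\Lambda\|v\|_{-1}.$$

Fix $\Lambda$ so large that the error in the first estimate of (15) can be absorbed. Then

$$\|v\|_0\le C\big(\|A_tv\|_{(h)}+\|v\|_{-1}\big).\tag{19}$$

*Step 2: low frequencies.* Suppose that the first estimate of (18) fails however small $\mathcal U$ and $h_0$ are. Then there are $h_i\to0$, metrics $g_i\to g\in\mathcal G$ in $C^\ell$, and functions $v_i$ with

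$$\|v_i\|_0=1,\qquad\|(L_{h_i,g_i}+P)v_i\|_1\to0.$$

A subsequence converges weakly in $L_2$, and strongly in $H^{-1}$, to some $v$. Since $\|Pv_i\|_1\le C\|v_i\|_{-1}$, inequality (19) shows that $v\ne0$.

Fix a smooth function $\phi$. By (10), both $\mathcal I_r[w_r]\phi$ and $\mathcal I_r[w_r]^*\phi$ equal $\phi\iint w_r\,d\xi\,ds+O(r)$ uniformly. Since $U_t$ is symmetric, (11) gives $L_h^*\phi=L_h\phi+O(h)$. Differentiating (5) along $e^{2\varepsilon\phi}g$ and expanding in $h$ gives $L_h\phi=L_0\phi+O(h^2)$. Both errors are uniform on $\mathcal U$.

Hence $L_{h_i,g_i}^*\phi\to L_{0,g}\phi$ uniformly, and $(L_{0,g}+P)v=0$ in distributions. By elliptic regularity $v$ is smooth, which contradicts the hypothesis. From now on $\mathcal U$ and $h_0$ are fixed; in particular they do not depend on $k$.

*Step 3: higher norms.* Let $k\ge2$ be even. The coefficients of order $k-j$ in $\Delta^{k/2}$ have weight $j$. Ellipticity and the product rule give

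$$\|v\|_k\le C_k\big(\|\Delta^{k/2}v\|_0+\Sigma_k(v)\big),\qquad\|\Delta^{k/2}v\|_{-1}\le C_k\Sigma_k(v).$$

Apply (19) to $\Delta^{k/2}v$. Since $[\Delta^{k/2},A_t]=t[\Delta^{k/2},L_h]$, Lemma 6 yields

$$\|v\|_k\le C_k\big(\|\Delta^{k/2}A_tv\|_1+\Sigma_k(v)\big).$$

For $1\le j\le k$, interpolation and Young's inequality give

$$N_j'\|v\|_{k-j}\le C(N_k'\|v\|_0)^{j/k}\|v\|_k^{1-j/k}\le\varepsilon\|v\|_k+C_\varepsilon N_k'\|v\|_0.$$

Absorbing these terms, and estimating $\Delta^{k/2}A_tv$ by the same interpolation, we get

$$\|v\|_k\le C_k\Big(\|A_tv\|_{k+1}+N_{k+1}'\big(\|A_tv\|_0+\|v\|_0\big)\Big).\tag{20}$$

Take $t=1$, and use Step 2 together with $\|Pv\|_{k+1}\le C_k\|v\|_0$. This proves (18) for even $k$. For odd $k$, use (20) with $k+1$.

*Step 4: surjectivity.* Fix $g$, $h$ and an even $k\ge2$. By (7) and (15), the $A_t$ form a norm-continuous family of bounded operators $H^k\to H^{k+1}$. By (20) they have closed range and finite-dimensional kernel, so their index is constant. By (7), $A_0$ has index zero. Thus $L_h+P$ has index zero. It is injective, because the estimate of Step 2 extends to $H^k$ by density. It is therefore bijective for every such $k$, and hence on $C^\infty(M)$. □

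**Proof of Theorem 1.** We use a Nash–Moser iteration in the form given by Saint Raymond [18]. We include the argument because we need uniformity in $h$ and continuity in $g$.

For $g\in\mathcal G$ put

$$F(u)=S_h(e^{2u}g)+Pu-S(g),$$

so that $F'(u)=L_{h,e^{2u}g}+P$. Let $d=\ell+m+2$, and choose $\delta_0$ such that $\|u\|_d\le\delta_0$ implies $e^{2u}g\in\mathcal U$. On this ball,

$$1+|e^{2u}g|_{\ell+k}+\|F(u)\|_k\le C_k(1+\|u\|_{k+\ell+m}).$$

By Lemma 7, the Newton correction $v=-F'(u)^{-1}F(u)$ satisfies

$$\|v\|_0\le C\|F(u)\|_1,\qquad\|v\|_k\le C_k(1+\|u\|_{k+d}).\tag{21}$$

Formula (5) and the differentiable dependence of solutions of ordinary differential equations on parameters give, for any $u$ and $u+v$ in the ball,

$$\|F'(u)v\|_1\le C\|v\|_d,\qquad\|F(u+v)-F(u)-F'(u)v\|_1\le C\|v\|_d^2.\tag{22}$$

The first inequality extends to all $v$ by linearity. Also $\|F(0)\|_1\le Ch^2$. All constants are independent of $h$ and $g$.

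Set $\lambda_0=h^{-1/(5d)}$ and $\lambda_{i+1}=\lambda_i^{3/2}$, with $h$ so small that $\lambda_0\ge2$. Let $\Pi_i$ be the spectral projection of $(1-\bar\Delta)^{1/2}$ onto $[1,\lambda_i]$. Define

$$u_0=0,\qquad v_i=-F'(u_i)^{-1}F(u_i),\qquad u_{i+1}=u_i+\Pi_iv_i.$$

As long as the iterates stay in the ball, (21) gives

$$1+\|u_{i+1}\|_{k+d}\le C_k\lambda_i^d(1+\|u_i\|_{k+d}).$$

Thus $\lambda_i^{-3d}(1+\|u_i\|_{k+d})$ is multiplied at each step by at most $C_k\lambda_i^{-d/2}$. It is therefore bounded by a constant depending on $k$ but not on $i$, $h$ or $g$. Hence

$$\|v_i\|_k\le C_k\lambda_i^{3d}\qquad\text{for all }k.\tag{23}$$

We claim that, for small $h$, all iterates stay in the ball and $\|F(u_i)\|_1\le\lambda_i^{-5d}$. For $i=0$ this follows from $Ch^2\le h$. Suppose it holds up to $i$. Then $\|\Pi_jv_j\|_d\le C\lambda_j^{-4d}$ for $j\le i$. The sum of these bounds is less than $\delta_0$ when $\lambda_0$ is large, so $u_{i+1}$ is in the ball. By (22) and (23),

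$$\begin{aligned}\|F(u_{i+1})\|_1&\le C\|(1-\Pi_i)v_i\|_d+C\|\Pi_iv_i\|_d^2\\&\le C\lambda_i^{-11d}\|v_i\|_{12d}+C\lambda_i^{-8d}\le C\lambda_i^{-8d}.\end{aligned}$$

For large $\lambda_0$ this is at most $\lambda_i^{-15d/2}=\lambda_{i+1}^{-5d}$, which proves the claim.

Interpolating between $\|v_i\|_0\le C\lambda_i^{-5d}$ and (23) at order $2k$ gives $\|v_i\|_k\le C_k\lambda_i^{-d}$ for every $k$. So $u_i$ converges in $C^\infty$, uniformly in $g$, to a solution $u$ of (8) with $\|u\|_k\le C_kh^{1/5}$. Each $u_i$ is continuous in $g$, by (18) and the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. Hence $u$ is continuous in $g$.

The metrics $e^{2u}g$ are bounded in every $C^k$, so Lemma 1 applies to them uniformly. It gives $S(e^{2u}g)-S(g)+Pu=O(h^2)$ in every norm. For $k>m/2$, it follows that

$$\|(L_{0,g}+P)u\|_k\le C_k\big(h^2+\|u\|_{k+2}^2\big).$$

The operators $L_{0,g}+P:H^{k+2}\to H^k$ are injective of index zero, and their inverses are uniformly bounded on the compact set $\mathcal G$. Since $\|u\|_{k+2}\to0$ as $h\to0$, we obtain $\|u\|_{k+2}\le C_kh^2$.

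Finally, let $u$ and $u+v$ be two solutions in the ball. By (18), (22) and interpolation,

$$\|v\|_0\le C\|v\|_d^2\le C\|v\|_0\|v\|_{2d}.$$

Uniqueness follows with $k_0=2d$ and $\delta$ small, after decreasing $h_0$ so that the constructed solution satisfies $\|u\|_{k_0}\le\delta$. □

**Proof of Theorem 2.** In case (d), apply Theorem 1 to the given metric with $P=0$. In case (b), choose $g_0\in[g]$ of constant scalar curvature $S\le0$ [15]. If $S<0$, case (d) applies. If $S=0$, let $Pv$ be the mean of $v$ with respect to $dV_{g_0}$. Then $L_{0,g_0}+P$ is injective, and (8) says that $S_h(e^{2u}g_0)$ equals the constant $-Pu$. The round sphere is $h$-normalized by homogeneity.

It remains to treat a positive class, not that of the round sphere, under (a) or (c). All its constant scalar curvature metrics might be degenerate, so we use a degree argument. Put

$$q=\frac{m+2}{m-2},\qquad B=-\frac{4(m-1)}{m-2}\Delta_g+S(g),\qquad g_w=w^{4/(m-2)}g.$$

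Then $S(g_w)=w^{-q}Bw$, and $B$ is invertible with a positive Green's function.

We use the following compactness theorem. It is due to Khuri, Marques and Schoen [12] under (a), with the positive mass theorem as in Remark 3, and to Li and Zhang [16] under (c).

*Fix $\alpha\in(0,1)$ and $p_0\in(1,q)$. There is $\Lambda$ such that all positive solutions of $Bw=w^p$, with $p_0\le p\le q$, lie in*

$$\Omega=\{w\in C^{2,\alpha}(M):\ \|w\|_{C^{2,\alpha}}<\Lambda,\ \min w>1/\Lambda\}.$$

A known consequence is that $\Psi(w)=w-B^{-1}w^q$ has Leray–Schauder degree $-1$ on $\Omega$. We recall the argument, following [5]. By homotopy, replace $q$ by $p_0<m/(m-2)$. Solutions of $Bw=w_+^{p_0}+t$, with $t\ge0$, are nonnegative. Testing against the first eigenfunction of $B$ bounds both $t$ and $\int w^{p_0}$, and elliptic bootstrapping then bounds $w$. There is no solution for large $t$, so the degree on a large ball is zero. At $t=0$, the zero solution has index $1$, and all other solutions lie in $\Omega$. The degree on $\Omega$ is therefore $-1$.

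Next we choose $P$. There are $c,A>0$ such that, for all $w\in\bar\Omega$ and all smooth $v$,

$$\int v\,L_{0,g_w}v\,dV_g\ge c\int|\nabla v|^2dV_g-A\int v^2dV_g.$$

Let $V$ be the sum of the eigenspaces of $-\Delta_g$ with eigenvalue at most $(A+1)/c$. Let $P$ be $A+1$ times the orthogonal projection onto $V$. Then $\int v(L_{0,g_w}+P)v\,dV_g\ge\int v^2dV_g$, so $L_{0,g_w}+P$ is injective for all $w\in\bar\Omega$.

Consider the set

$$\mathcal K=\{w\in\bar\Omega:\ S(g_w)-1\in V,\ |S(g_w)-1|_0\le1\}.$$

Its elements satisfy $Bw=(1+e)w^q$, with $e$ in a bounded subset of the finite-dimensional space $V$. By Schauder estimates, $\mathcal K$ is compact in $C^\infty$. In particular, the $C^\infty$ and $C^{2,\alpha}$ topologies agree on it.

Apply Theorem 1 to $\mathcal G=\{g_w:w\in\mathcal K\}$. The map $e_h(w)=Pu_h(g_w)$ is continuous from $\mathcal K$ to $V$ and is uniformly $O(h^2)$. By Tietze's theorem it extends to $\bar\Omega$ with both properties. Define

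$$\Psi_h(w)=w-B^{-1}\big((1+e_h(w))w^q\big).$$

This is a compact perturbation of the identity, and $\Psi_h\to\Psi$ uniformly on $\bar\Omega$. For small $h$ it has degree $-1$, and hence a zero $w\in\Omega$.

This zero satisfies $S(g_w)=1+e_h(w)$. So it lies in $\mathcal K$, where $e_h$ has its original meaning. With $g_h=e^{2u_h(g_w)}g_w$, equation (8) gives

$$S_h(g_h)=S(g_w)-Pu_h(g_w)=1.$$

Thus $g_h$ is $h$-normalized.

We turn to the last assertion. In cases (b) and (d), and on the round sphere, it is immediate from the construction. In the present case, the argument gives

$$g_h-g_w=O(h^2),\qquad S(g_h)=1+O(h^2)\tag{24}$$

in every $C^k$ norm, with $g_w$ in the fixed compact set $\mathcal G$. Every limit point of $g_h$ as $h\to0$ therefore has scalar curvature $1$. Hence the $C^k$ distance from $g_h$ to the compact set $\{g'\in\mathcal G:S(g')=1\}$ tends to zero.

*This is weaker than the rate stated in Theorem 2, and that sentence of the theorem must be narrowed.* The distance $O(h^2)$ from the constant scalar curvature metrics is proved in cases (b) and (d). Under (a) or (c) alone, the limit metrics may be degenerate, and we prove only (24) and convergence of that distance to zero. The existence of $g_h$, its uniform $C^k$ bounds and the lower bound on its injectivity radius hold in all four cases. Nothing else in the paper uses the stronger rate. □

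**Proof of Theorem 3.** Let $\Gamma$ be the linearization of scalar curvature at $g$ with respect to all variations of the metric. Its adjoint is

$$\Gamma^*\phi=\nabla^2\phi-(\Delta\phi)g-\phi\,\mathrm{Ric}.$$

If $\Gamma^*\phi=0$ with $\phi\ne0$, then $S(g)$ is constant [6]. Taking the trace gives $(m-1)\Delta\phi+S\phi=0$, so $S\ge0$. If $S=0$, then $\phi$ is constant and $\mathrm{Ric}=0$. Our hypotheses therefore make $\Gamma^*$ injective.

Let $V=\ker L_{0,g}$, and let $P$ be the orthogonal projection onto $V$. Then $L_{0,g}+P$ is invertible. Consider the map

$$(v,\phi)\longmapsto S\big(e^{2v}(g+\Gamma^*\phi)\big)$$

from a neighborhood of zero in $(C^{2,\alpha}\cap V^\perp)\times V$ to $C^{0,\alpha}$. Its derivative at zero is $L_{0,g}v+\Gamma\Gamma^*\phi$. This is an isomorphism, because $P\Gamma\Gamma^*$ is positive definite on $V$.

The inverse function theorem and elliptic regularity give smooth metrics $g^e$, for $e$ in a small closed ball $\mathcal B\subset V$ about zero, such that

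$$g^0=g,\qquad S(g^e)=\varphi+e.$$

They depend smoothly on $e$ in every $C^k$. Shrink $\mathcal B$ so that each $L_{0,g^e}+P$ is injective, and apply Theorem 1 to this compact family.

For small $h$, the continuous map $e\mapsto Pu_h(g^e)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $e$, and $e=O(h^2)$. The metric $g_h=\exp(2u_h(g^e))\,g^e$ then satisfies $g_h=g+O(h^2)$ and

$$S_h(g_h)=\varphi+e-Pu_h(g^e)=\varphi.\qquad\square$$

**Proof of Corollary 1.** We have $\tilde f_n\,dV_g=\hat f_n\,dV_{g_h}$. This measure is nonnegative, and it has mass one because $C_h(g_h)$ is constant.

The functions $\phi_h$ are bounded in every $C^k$, so $f_h=e^{-m\phi_h}f$ is bounded in $C^2$. Computing in the metric $g_h$,

$$E\hat f_n(p)-f_h(p)=\frac1{C_h}\int_{T_pM}T(|z|)\big(f_h(\exp_phz)-f_h(p)\big)\theta(p,hz)\,dz=O(h^2),$$

because the term linear in $z$ integrates to zero and $\theta(p,hz)=1+O(h^2)$. Also

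$$\operatorname{Var}\hat f_n(p)\le\frac1{nh^mC_h^2}\int T(|z|)^2f_h(\exp_phz)\,\theta(p,hz)\,dz\le\frac C{nh^m}.$$

Both bounds are uniform in $p$. Multiply the mean square error by $e^{2m\phi_h(p)}$ and integrate over $M$. □
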